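# On the Probability of Large Deviations over Intersections of Several Half-Spaces

Claude

*Autonomous unpublished manuscript*

## 1. General Summary

Sethuraman [18] showed that the largest deviation of the sample measure over intersections of $m$ half-spaces of $R^k$ has the same exponential rate $\rho^*(\epsilon)$ for every distribution that vanishes on hyperplanes. We ask how large the factor in front of $\rho^*(\epsilon)^n$ can be made by the choice of the distribution.

For $n^{-1/2}\le\epsilon\le\epsilon_0<1$ we show that the worst factor has the exact order $(n\epsilon^2)^{km-1}$, provided $m$ is not too small. It suffices that $m\ge2$ in the plane, $m\ge4$ in three dimensions, and $m\ge k^5$ in general. A recent preprint on the second selection lemma reduces the last condition to $m\ge k+1$.

The proof rests on a new counting theorem. In the same range, intersections of $m$ half-spaces cut out only $O(N^{km-1})$ subsets of any one size from $N$ points. This order is attained, and the statement is known to be false for a single half-space.

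## 2. Introduction and Summary

Let $X_1,X_2,\dots$ be independent with common distribution $\mu$ on $R^k$, $k\ge2$, and let $\mu_n$ be the sample measure of $X_1,\dots,X_n$. Let $\mathcal H_m$ be the class of intersections of $m$ closed half-spaces. Put $D_n=\sup_{A\in\mathcal H_m}|\mu_n(A)-\mu(A)|$ and

$$\rho^*(\epsilon)=\sup_{0<p\le1-\epsilon}\Big(\frac p{p+\epsilon}\Big)^{p+\epsilon}\Big(\frac{1-p}{1-p-\epsilon}\Big)^{1-p-\epsilon}.\tag{1}$$

Theorem 4 of [18] states that, if $\mu$ vanishes on hyperplanes,

$$\frac1n\log P\{D_n\ge\epsilon\}\longrightarrow\log\rho^*(\epsilon).\tag{2}$$

What is the least factor that turns (2) into an inequality for all $\mu$ and $n$? Can an irregular distribution need a factor of larger order than a smooth one?

The class has $km$ parameters, and only the sets whose measure is near the maximizing $p$ in (1) matter. For smooth $\mu$ this restriction removes one parameter. For arbitrary $\mu$ the sets might pile up at that one measure, and we must show that they do not.

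The admissible $m$ depend on a number $s_k$. We put $s_2=3/2$. For $k\ge3$, call a finite set *generic* if its coordinates are algebraically independent. Say that a line *crosses* a $(k-1)$-simplex if it meets it in a single point of its relative interior. Let $s_k\ge1$ be a number with the following property, for some $c,C>0$. Among any $f$ of the $(k-1)$-simplices spanned by $N$ generic points of $R^k$, some line crosses at least

$$c\,(f/N^k)^{s_k}N^k-CN^{k-1}.\tag{3}$$

Dey and Edelsbrunner [9] proved (3) with $s_3=3$.

In general, (3) follows by projection from the second selection lemma [2] in dimension $d=k-1$. That lemma says that, for some $s$, any $a\binom N{d+1}$ simplices spanned by $N$ points in general position in $R^d$ include $c\,a^s\binom N{d+1}$ with a common point. Only $O(N^d)$ of them have that point on the boundary [14, Lemma 9.1.2]. Rubin [17] proved the lemma for every $s>(d^4+d)(d+1)$, and the preprint [22] obtains $s=d+1$. Thus **$m>s_k$ holds in the following cases**:

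- $k=2$ and $m\ge2$;
- $k=3$ and $m\ge4$;
- $k\ge4$ and $m\ge k^5$, or, by [22], $m\ge k+1$.

Only this last improvement depends on [22].

**Theorem 1.** *Let $m>s_k$ and $\epsilon_0<1$. There is $C=C(k,m,\epsilon_0)$ such that, for every distribution $\mu$ on $R^k$, every $n$, and $n^{-1/2}\le\epsilon\le\epsilon_0$,*

$$P\{D_n\ge\epsilon\}\le C\,(n\epsilon^2)^{km-1}\rho^*(\epsilon)^n.\tag{4}$$

*If $m\le s_k$, the inequality holds with the exponent $km-(1+\beta)/2$ for any $0<\beta<m/s_k$, with $C$ depending also on $\beta$.*

**Theorem 2.** *Let $m\ge1$ and $\epsilon_0<1$. Let $\mu$ have a density that is positive and continuous on an open convex set and zero outside it. There is $c=c(\mu,m,\epsilon_0)>0$ such that, for $n^{-1/2}\le\epsilon\le\epsilon_0$,*

$$P\{D_n\ge\epsilon\}\ge c\,(n\epsilon^2)^{km-1}\rho^*(\epsilon)^n.\tag{5}$$

So for $m>s_k$ the normal distribution, or the uniform distribution on a convex body, is least favourable up to a constant factor.

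The *trace* of a set $A$ on points $x_1,\dots,x_N$ is $\{i:x_i\in A\}$.

**Theorem 3.** *Let $0<\beta\le1$ and $\beta<m/s_k$. Let $x_1,\dots,x_N\in R^k$, repetitions allowed, and let $J$ be a set of $w\ge1$ integers. The number of traces of members of $\mathcal H_m$ whose size lies in $J$ is at most*

$$C(k,m,\beta)\,N^{km}(w/N)^\beta.\tag{6}$$

*In particular, if $m>s_k$, there are $O(N^{km-1})$ traces of any one size.*

Section 3 contains the lemmas, Section 4 the proofs of these theorems, and Section 5 two applications.

For a single set, the order of the probability is due to Bahadur and Rao [3]. For orthants, see Kiefer [11] and, for the Gaussian limit, Adler and Brown [1]. The best earlier bound we know for $\mathcal H_m$ and arbitrary $\mu$ is that of Talagrand [20]:

$$P\{\sqrt n\,D_n\ge\lambda\}\le C\lambda^{2km-1}e^{-2\lambda^2}.\tag{7}$$

He also showed that the power drops when the sets of measure near $1/2$ are assumed to be scarce. Theorem 3 supplies such scarcity for every $\mu$. For $m>s_k$, Theorem 1 lowers the power in (7) to the optimal $2km-2$ and has the exact rate $\rho^*$.

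Let $h_{k,m}(N)$ be the largest number of traces of one size on $N$ points. Estimating $h_{k,1}$ is the classical halving hyperplane problem. Recent upper bounds are in [16], [22] and [23], and [24] reports an announced bound $N^{1+o(1)}$ in the plane. Fixing all but one half-space gives $h_{k,m}(N)=O(N^{k(m-1)}h_{k,1}(N))$, and we know of no better earlier bound. This route can never give $O(N^{km-1})$, because Tóth [21] proved

$$h_{k,1}(N)\ge N^{k-1}e^{c\sqrt{\log N}}\qquad(N\text{ large}).\tag{8}$$

Exact counts are known for circles and conics, by a neighbourliness argument unrelated to ours; see Leroux and Rademacher [12].

## 3. Preliminaries

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k,m,\beta,\epsilon_0$.

Let $S$ be a generic set of $N\ge k$ points. Let $\mathcal G$ be the set of the $2\binom Nk$ closed half-spaces $H$ whose boundary contains $k$ points of $S$. Write $T(H)$ for these points, and call their convex hull the simplex of $H$. A *level* is a set

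$$\Lambda(U,j)=\{H\in\mathcal G:\ T(H)\subset U,\ |H\cap U|=j\},\qquad U\subset S.$$

Different levels may come from different subsets $U$.

Choose a generic vertical direction, and call a half-space *lower* if it lies below its boundary. Fix $U$, $j$ and $R\subset U$ with $|R|=k-1$. The lower half-spaces whose boundary contains $R$ are indexed by a slope $\theta$. Let $n_R(\theta)$ be the number of points of $U$ in the half-space of slope $\theta$.

As $\theta$ increases, the points on one side of the vertical hyperplane through $R$, the right side, enter one at a time. The points on the left side leave one at a time. Hence the lower members $H$ of $\Lambda(U,j)$ with $R\subset T(H)$ correspond to the finite endpoints of the component intervals of

$$\{\theta:n_R(\theta)<j\}.\tag{9}$$

The remaining point of $T(H)$ is on the right at an upper endpoint, and on the left at a lower endpoint.

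**Lemma 1** (Lovász [13]). *A line crosses the simplices of at most $2\binom N{k-1}$ members of a level.*

*Proof.* Perturb the line, take it to be vertical, and translate it to infinity along a generic straight path. Count the lower members whose simplices it crosses. This count changes only when the line passes through the convex hull of some $R$, which happens at most once for each $R$. It then changes by at most one, since the two kinds of endpoint in (9) alternate. The upper members are treated in the same way. ∎

**Lemma 2.** *The union of any $r\ge1$ levels has at most $CN^k(r/N)^{1/s_k}$ members.*

*Proof.* For $k\ge3$, compare (3) with the bound $2r\binom N{k-1}$ from Lemma 1.

For $k=2$ we apply Dey's argument [8] to pairs of levels. It suffices to count lower members, which we regard as edges. In one level, consider the pairs $(x,I)$, where $I$ is a component of (9) for $R=\{x\}$. An edge $xy$, with $x$ to the left of $y$, has a slope that is the upper endpoint of an interval at $x$ and the lower endpoint of an interval at $y$. Link these two pairs.

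This partitions the edges of the level into convex chains running from left to right. If $(x,I)$ belongs to a chain and $\theta\in I$, the lower supporting line of slope $\theta$ touches that chain at $x$. The pair $(x,\theta)$ determines the chain within its level.

Suppose an edge of slope $\theta$ in a chain $\Gamma$ of one level crosses, at $z$, an edge of slope $\theta'>\theta$ in a chain $\Gamma'$ of another level or the same level. The supporting line of $\Gamma$ lies above that of $\Gamma'$ at slope $\theta$, and below it at slope $\theta'$. So the two coincide at some slope $\tau\in(\theta,\theta')$.

This common line touches $\Gamma$ only to the right of $z$, and $\Gamma'$ only to the left. No three points are collinear, so it touches them at single vertices $x$ and $x'$. Given the two levels, the pair $\{x,x'\}$ therefore determines $\tau$, $\Gamma$ and $\Gamma'$. It also determines $z$, because between $x'$ and $x$ the slopes of $\Gamma$ are less than $\tau$ and those of $\Gamma'$ are greater.

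Each ordered pair of levels thus gives at most $\binom N2$ crossings, and the union has at most $r^2N^2$. A drawing of a graph with $N$ vertices and $f$ edges has at least $f^3/(64N^2)-N$ crossings [14, Theorem 4.3.1]. Hence $f\le CN^{4/3}r^{2/3}$. ∎

The next lemma is the main step. It shows that a weak bound in each of several coordinates gives the full bound in their product. A *section* of $\mathcal E\subset\mathcal G^m$ is the subset of $\mathcal G$ obtained by fixing all coordinates but one.

**Lemma 3.** *Let $\sigma$ be the uniform distribution on a finite set $\mathcal G$, and let $\mathcal E\subset\mathcal G^m$. Suppose that, for every $r\ge1$, the union of any $r$ sections of $\mathcal E$ has $\sigma$-measure at most $(r\eta)^{1/s}$. If $0<\beta\le1$ and $\beta<m/s$, then $\sigma^m(\mathcal E)\le C(m,s,\beta)\,\eta^\beta$.*

*Proof.* Assume $\mathcal E\ne\emptyset$ and put $\gamma=1-\beta s/m\in(0,1)$. Choose a nonempty box $B=B_1\times\dots\times B_m$ that maximizes $\sigma^m(\mathcal E\cap B)/\sigma^m(B)^\gamma$. Let $d=|\mathcal E\cap B|/|B|$. Comparison with the whole space gives

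$$\sigma^m(\mathcal E)\le d\,\sigma^m(B)^{\beta s/m}.\tag{10}$$

Fix $i$. For $x\in B_i$, let $d_x$ be the density of $\mathcal E$ among the points of $B$ with $i$th coordinate $x$. Deleting $x$ from $B_i$ cannot increase the maximized ratio, so

$$1-\frac{d_x}{d\,|B_i|}\le\Big(1-\frac1{|B_i|}\Big)^\gamma\le1-\frac\gamma{|B_i|}.$$

Thus $d_x\ge\gamma d$. This also holds when $|B_i|=1$.

Draw $r=\lceil1/(\gamma d)\rceil\le2/(\gamma d)$ independent uniform points of $\prod_{l\ne i}B_l$. The corresponding sections cover each $x\in B_i$ with probability at least $1-e^{-1}$. Some choice therefore covers half of $B_i$, and

$$\sigma(B_i)\le2\,(2\eta/\gamma d)^{1/s}.$$

Using this for every $i$ in (10) gives $\sigma^m(\mathcal E)\le2^{\beta s}(2\eta/\gamma)^\beta d^{1-\beta}$. Since $d\le1$ and $\beta\le1$, the lemma follows. ∎

We turn to the probabilistic lemmas. Let $\epsilon\le\epsilon_0$, $\lambda=\epsilon\sqrt n\ge1$ and $\rho=\rho^*(\epsilon)$. Define

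$$\psi(p,t)=\log(1-p+pe^t)-pt,\qquad q(p,t)=\frac{pe^t}{1-p+pe^t}.$$

Then $\rho=\sup_p\inf_{t\ge0}e^{\psi(p,t)-t\epsilon}$. The function $\psi$ is convex in $t$, with derivative $q-p$. It is concave in $p$, with its maximum at $p(t)=1/t-1/(e^t-1)\in(0,1/2)$.

The function $q(p(t),t)-p(t)$ is continuous and positive. It is asymptotic to $t/4$ at zero and tends to $1$ at infinity. Fix a $t$ at which it equals $\epsilon$, and write $p_*=p(t)$ and $q(p)=q(p,t)$. Then $c\epsilon\le t\le C\epsilon$. The pair $(p_*,t)$ is a saddle point, so $\rho=e^{\psi(p_*,t)-t\epsilon}$.

On $[0,1]$ we have $c\epsilon^2\le-\partial_p^2\psi\le C\epsilon^2$ and $|q'(p)-1|\le C\epsilon$. Hence $F(p)=e^{n(\psi(p,t)-t\epsilon)}$ and $q(p)$ satisfy

$$\rho^ne^{-C\lambda^2(p-p_*)^2}\le F(p)\le\rho^ne^{-c\lambda^2(p-p_*)^2},\qquad|q(p)-p-\epsilon|\le C\epsilon|p-p_*|.\tag{11}$$

Fix $c_0>0$, depending only on $\epsilon_0$, so that $|p-p_*|\le c_0$ keeps $p$, $p+\epsilon$ and $q(p)$ in an interval $[c,1-c]$.

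For a set $A$ with $\mu(A)=p$, put $Z(A)=n(\mu_n(A)-p)$. Let $\nu_A$ have $\mu$-density $e^{t1_A}/(1-p+pe^t)$, and let $Q_A=\nu_A^n$. Then

$$dP/dQ_A=F(p)\,e^{-t(Z(A)-n\epsilon)}.\tag{12}$$

For a finite ordered family $\mathcal B$ of sets, let $\Omega_A$ be the event that $A$ is the first member at which $Z$ is largest.

**Lemma 4.** *For $A\in\mathcal B$ with $\mu(A)=p$,*

$$P\{\Omega_A,\ Z(A)\ge n\epsilon\}\le C\lambda^{-1}\rho^ne^{-c\lambda^2(p-p_*)^2}Q_A(\Omega_A).$$

*Proof.* If $|p-p_*|>c_0$, this follows from (11) and (12), since part of the Gaussian factor is at most $C/\lambda$.

Otherwise let $q=q(p)$, let $b(j)$ be the binomial $(n,q)$ probabilities, and put $j_0=n(p+\epsilon)$. Let $\pi(j)$ be the conditional probability of $\Omega_A$ given $n\mu_n(A)=j$. It is the same under $P$ and $Q_A$.

Replacing an observation outside $A$ by one inside $A$ raises $Z(A)$ by one, and raises any other $Z(B)$ by at most one. So $\pi$ is nondecreasing, and

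$$\pi(j)\sum_{i\ge j}b(i)\le Q_A(\Omega_A).$$

Put $g=n^{-1/2}+|j-nq|/n$. For $j\le i\le j+1/g$,

$$\frac{b(i+1)}{b(i)}=1-\frac{i+1-(n+1)q}{(i+1)(1-q)}\ge1-Cg.$$

It follows that $b(j)\le Cg\sum_{i\ge j}b(i)$, which is trivial when $g$ is not small. By (11) and (12),

$$\begin{aligned}P\{\Omega_A,\ Z(A)\ge n\epsilon\}&=F(p)\sum_{j\ge j_0}e^{-t(j-j_0)}b(j)\pi(j)\\&\le CF(p)Q_A(\Omega_A)\sum_{j\ge j_0}e^{-t(j-j_0)}\Big(n^{-1/2}+\epsilon|p-p_*|+\frac{j-j_0}n\Big).\end{aligned}$$

The last sum is at most $C\lambda^{-1}(1+\lambda|p-p_*|)$. The Gaussian factor in (11) absorbs the bracket. ∎

**Lemma 5.** *Suppose that every $A\in\mathcal B$ satisfies $|\mu(A)-p_*|\le c_0/\lambda$ and*

$$\sum_{B\in\mathcal B,\ B\ne A}e^{-\lambda^2\mu(A\triangle B)/4}\le\tfrac12.\tag{13}$$

*Then $P\{\max_{A\in\mathcal B}Z(A)\ge n\epsilon\}\ge c\,|\mathcal B|\,\lambda^{-1}\rho^n$.*

*Proof.* We keep the notation of the last proof. There are at least $c/\epsilon$ integers $j\le n$ in $[j_0,j_0+1/\epsilon]$. By (11), each is within $C\sqrt n$ of $nq$, so $b(j)\ge c/\sqrt n$. Thus (12) gives $P\{Z(A)\ge n\epsilon\}\ge c\lambda^{-1}\rho^n$.

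Condition on $n\mu_n(A)=j\ge j_0$, and let $x=\mu(A\setminus B)$ and $y=\mu(B\setminus A)$. The numbers of observations in these two sets are independent binomial variables. Their means are at least $nx(1+\epsilon)$ and at most $ny(1-\epsilon)$, respectively. With $u=\epsilon/2$, the conditional expectation of $e^{u(Z(B)-Z(A))}$ is therefore at most

$$\exp\Big(nx\big[(1+\epsilon)(e^{-u}-1)+u\big]+ny\big[(1-\epsilon)(e^u-1)-u\big]\Big)\le e^{-\lambda^2(x+y)/4}.$$

By (13), $\Omega_A$ has conditional probability at least $1/2$. Summing over the disjoint events $\Omega_A$ completes the proof. ∎

In the next two lemmas, $\mathcal A$ is a class of Borel sets whose traces obey the bound (6). It then has at most $CN^{km}$ traces in all, so its Vapnik–Chervonenkis dimension is at most some constant $v\ge1$. We use two known facts.

(a) If a random vector $\xi$ takes values in a subset of $\{0,1\}^N$ of dimension at most $v$, then $\sum_iE\operatorname{Var}(\xi_i\mid\xi_l,\ l\ne i)\le v$ (Haussler [10]).

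(b) For a sample of size $N$, the expected largest deviation of the sample measure over a finite subclass of $\mathcal A$ is at most $C\sqrt{v/N}$ [7, Chapters 3 and 4].

**Lemma 6.** *Let $\nu$ be any distribution and let $0<\delta\le\lambda^{-2}$. Suppose the members of a finite family $\mathcal B\subset\mathcal A$ have $\nu$-measures in an interval $I$ of length $1/\lambda$, and that $\nu(A\triangle B)>\delta$ for distinct members. Then $|\mathcal B|\le C\delta^{-km}\lambda^{-\beta}$.*

*Proof.* Put $N=\lceil4v/\delta\rceil$. Draw $Y=(Y_1,\dots,Y_{N+1})$ from $\nu^{N+1}$, and independently draw $B$ uniformly from $\mathcal B$. Let $\xi_i=1_B(Y_i)$. By (a) and symmetry,

$$E\operatorname{Var}(\xi_{N+1}\mid Y,\xi_1,\dots,\xi_N)\le\delta/4.$$

Given $Y_1,\dots,Y_N$ and $\xi_1,\dots,\xi_N$, the set $B$ is uniform on the members with that trace. If there are $a$ of them, the variance averaged over $Y_{N+1}$ is at least $\frac\delta2(1-1/a)$. Hence $E(1/a)\ge1/2$. This says that the expected number of traces of $\mathcal B$ on $Y_1,\dots,Y_N$ is at least $|\mathcal B|/2$.

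By Chebyshev's inequality, a given member has a trace whose size is more than $\sqrt N$ from its mean with probability at most $1/4$. So on average at least $|\mathcal B|/4$ traces have size within $\sqrt N$ of the interval $NI$. There are at most $4N/\lambda$ such sizes, because $\sqrt N\ge\lambda$. Now apply (6). ∎

**Lemma 7.** *Suppose the members of a finite family $\mathcal B\subset\mathcal A$ have $\mu$-measures in an interval of length $1/\lambda$. For any disjoint events $\Omega_A\subset(R^k)^n$,*

$$\sum_{A\in\mathcal B}Q_A(\Omega_A)\le C\lambda^{2km-\beta}.$$

*Proof.* We first pass to a finite population. Put $\theta_1=1/2$, $\theta_0=e^{-t}/2$ and $N=\lceil8n/\theta_0\rceil$. For $V\subset\{1,\dots,N\}$, let $P_V$ be the law of independent marks $\xi_i\in\{0,1\}$ with mean $\theta_1$ on $V$ and $\theta_0$ off $V$.

Draw $Y_1,\dots,Y_N$ independently from $\mu$. Let $V(A)$ be the trace of $A$, and draw the marks from $P_{V(A)}$. With probability at least $1/2$ there are $n$ or more points with mark $1$. Given the marks, these points are independent with law $\nu_A$.

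The events "there are at least $n$ points with mark $1$, and the first $n$ form a sample in $\Omega_A$" are disjoint as $A$ varies. Therefore

$$\sum_AQ_A(\Omega_A)\le2E\,\Sigma(\{V(A):A\in\mathcal B\}),\qquad\Sigma(\mathcal V)=\sum_\xi\max_{V\in\mathcal V}P_V(\xi).\tag{14}$$

Let $\Delta$ be the largest deviation over $\mathcal B$ of the sample measure of the $Y_i$. By (b), $E\Delta\le C/\lambda$. The traces split into at most $2+2\lambda\Delta$ families, in each of which $|V|/N$ lies in an interval of length $1/\lambda$. Since $\Sigma$ is subadditive, it suffices to show $\Sigma(\mathcal V)\le C\lambda^{2km-\beta}$ for one such family $\mathcal V$.

For $l\ge0$, let $\mathcal V_l\subset\mathcal V$ be maximal subject to $|V\triangle W|>N\lambda^{-2}4^{-l}$ for distinct members. Lemma 6, applied to the sample measure of the $Y_i$, gives

$$|\mathcal V_l|\le C\lambda^{2km-\beta}4^{kml}.\tag{15}$$

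Take $L$ with $\mathcal V_L=\mathcal V$. For $l\ge1$, give each $V\in\mathcal V_l$ a parent $V'\in\mathcal V_{l-1}$ with $|V\triangle V'|\le C\epsilon^{-2}4^{-l}$. Let $\mathcal V_l(W)$ be the set of descendants of $W\in\mathcal V_0$ in generation $l$. Summing over those $W$ that have descendants in generation $L$, we have

$$\Sigma(\mathcal V)\le\sum_WE_{P_W}\prod_{l=1}^L\ \max_{V\in\mathcal V_l(W)}\frac{P_V(\xi)}{P_{V'}(\xi)}.$$

Under $P_W$, the variable $\log(P_V/P_{V'})$ is a sum of $|V\triangle V'|$ independent terms. Each is bounded by $C\epsilon$. Each has mean $O(\epsilon^2)$, since that mean is, up to sign, a relative entropy between the two Bernoulli laws. Hoeffding's lemma gives

$$E_{P_W}(P_V/P_{V'})^{2^l}\le\exp\big(C4^l\epsilon^2|V\triangle V'|\big)\le C.$$

Apply Hölder's inequality with weights $2^{-1},\dots,2^{-L},2^{-L}$, first to each expectation and then to the sum over $W$:

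$$\Sigma(\mathcal V)\le C\sum_W\prod_{l=1}^L|\mathcal V_l(W)|^{2^{-l}}\le C\,|\mathcal V_0|^{2^{-L}}\prod_{l=1}^L|\mathcal V_l|^{2^{-l}}.$$

By (15), and since $\sum_ll2^{-l}<\infty$, this is at most $C\lambda^{2km-\beta}$. ∎

## 4. Proofs of Theorems 1, 2 and 3

We begin with Theorem 3, on which Theorem 1 depends.

**Proof of Theorem 3.** By enlarging the half-spaces slightly, every trace can be realized with no $x_i$ on a bounding hyperplane. A small perturbation of the points then preserves all traces. So we may assume that the points form a generic set $S$. There are only $O(N^{k-1})$ traces with fewer than $k$ points, and (6) allows for these.

Let $V=S\cap H_1\cap\dots\cap H_m$, with $|V|\ge k$ and $|V|\in J$. We replace the half-spaces one at a time by members of $\mathcal G$. At step $i$, let $U=S\cap\bigcap_{l\ne i}H_l$, using the current half-spaces. We claim that there is $H\in\mathcal G$ with

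$$T(H)\subset U,\qquad U\cap H=(U\cap H_i)\cup T(H).\tag{16}$$

If $|U|=k$, take either half-space bounded by the hyperplane through $U$. If $|U|>k$, consider the affine functions $g$ with $g\ge0$ on $U\cap H_i$ and $g\le0$ on $U\setminus H_i$. They form a nonzero pointed polyhedral cone in $R^{k+1}$. A function $g$ on an extreme ray vanishes at $k$ points of $U$, and $H=\{g\ge0\}$ satisfies (16).

Replace $H_i$ by $H$. The trace changes only by the addition of $T(H)$, so points added at earlier steps remain in it. After $m$ steps the trace is $V\cup\bigcup_iT(H_i)$, and the new $m$-tuple belongs to

$$\mathcal E=\Big\{(H_i)\in\mathcal G^m:\ \bigcup_iT(H_i)\subset\bigcap_iH_i,\ \ \Big|S\cap\bigcap_iH_i\Big|\in J+\{0,\dots,km\}\Big\}.$$

Each element of $\mathcal E$ arises from at most $2^{km}$ sets $V$.

Fix all coordinates except the $i$th, and put $U=S\cap\bigcap_{l\ne i}H_l$. The resulting section of $\mathcal E$ lies in the union of the levels $\Lambda(U,j)$ with $j\in J+\{0,\dots,km\}$. There are at most $(km+1)w$ of these. By Lemma 2, the hypothesis of Lemma 3 holds with $s=s_k$ and $\eta=Cw/N$. Hence $|\mathcal E|\le CN^{km}(w/N)^\beta$. ∎

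**Proof of Theorem 1.** Take $\beta=1$ if $m>s_k$, and the given $\beta$ otherwise. Let $\mathcal A$ consist of the members of $\mathcal H_m$ and their complements. By Theorem 3, it obeys (6).

Let $\mathcal B\subset\mathcal A$ be finite, and group its members according to the integer $i=\lfloor\lambda(\mu(A)-p_*)\rfloor$. Apply Lemma 4 to each member and Lemma 7 to each group:

$$P\Big\{\max_{A\in\mathcal B}Z(A)\ge n\epsilon\Big\}\le C\lambda^{-1}\rho^n\sum_{i\in\mathbb Z}e^{-ci^2}\lambda^{2km-\beta}\le C\lambda^{2km-1-\beta}\rho^n.\tag{17}$$

The indicator of a closed half-space is a pointwise limit of indicators of half-spaces with rational coefficients. So $nD_n$ is the supremum of $Z$ over a countable subclass of $\mathcal A$, and (17) bounds $P\{D_n>\epsilon\}$.

If $\lambda>1$, apply this at $\epsilon'\uparrow\epsilon$ and use $\rho^*(\epsilon')\le\rho\,e^{t(\epsilon-\epsilon')}$. This gives the same bound for $P\{D_n\ge\epsilon\}$. If $\lambda=1$ the assertion is trivial, because $\rho^n\ge e^{-tn\epsilon}\ge c$. ∎

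**Proof of Theorem 2.** Constants may now depend on $\mu$. All the intervals $[p_*,p_*+c_0]$ lie in a fixed interval $[p_1,p_2]\subset(0,1)$. Write points of $R^k$ as $(y,z)$, with $y\in R^{k-1}$.

Choose two points of the open convex set, at heights $z_-<z_+$, such that $\mu\{z\le z_-\}<p_1$ and $\mu\{z\le z_+\}>p_2$. After an affine change that preserves $z$, both lie on the axis $y=0$. For some $a>0$ the density is bounded below on the cylinder $|y|\le a$, $z_--a\le z\le z_++a$.

Choose distinct points $y_1,\dots,y_m$ with $|y_i|<a$. For $\zeta\in[z_-,z_+]$ put

$$\ell_i(y)=\kappa\big(|y_i|^2-2\langle y_i,y\rangle\big)+u_i(y),\qquad A(u,\zeta)=\{z\le\zeta+\min_i\ell_i(y)\}\in\mathcal H_m.$$

Here the $u_i$ are affine and $u_1(0)=0$. The remaining $km-1$ coefficients of $u$ range over a cube centred at the origin. Take $\kappa>0$ small, and then the cube small, so that the following hold for all $u$:

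- $\mu(A(u,z_-))<p_1$ and $\mu(A(u,z_+))>p_2$;
- $|\ell_i(y)|<a$ whenever $|y|\le a$;
- $\ell_i$ attains the minimum throughout a fixed ball $B_i\subset\{|y|<a\}$ about $y_i$.

By the equivalence of norms in finite dimension,

$$\mu\big(A(u,\zeta)\triangle A(u',\zeta')\big)\ge c\sum_i\int_{B_i}|\zeta-\zeta'+u_i-u_i'|\,dy\ge c\,|u-u'|.\tag{18}$$

Let $u$ run over a grid of mesh $K\lambda^{-2}$ in the cube, and let $j$ run over the integers in $[0,c_0\lambda/K]$. By continuity, we can choose $\zeta$ so that $\mu(A(u,\zeta))=p_*+jK\lambda^{-2}$. The resulting family $\mathcal B$ is indexed by points $\iota\in\mathbb Z^{km}$. By (18), and since $\mu(A\triangle B)\ge|\mu(A)-\mu(B)|$,

$$\lambda^2\mu(A_\iota\triangle A_{\iota'})\ge cK|\iota-\iota'|,$$

with $c$ independent of $K$. So (13) holds for a large constant $K$. The family has at least $c\lambda^{2(km-1)+1}$ members, and Lemma 5 gives (5). ∎

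## 5. Some Applications of the Results of Section 4

The first application is a sharp inequality of Dvoretzky–Kiefer–Wolfowitz type.

**Theorem 4.** *Let $m>s_k$. For every $\mu$, every $n$ and every $\lambda\ge1$,*

$$P\{\sqrt n\,D_n\ge\lambda\}\le C(k,m)\,\lambda^{2km-2}e^{-2\lambda^2}.$$

*For $\mu$ as in Theorem 2 and $n\ge16\lambda^4$, the reverse inequality holds with a constant $c(\mu,m)>0$.*

*Proof.* Hoeffding's inequality gives $\rho^*(\epsilon)\le e^{-2\epsilon^2}$. Since $\rho^*(\epsilon)\to0$ as $\epsilon\to1$, we can fix $\epsilon_0<1$ with $\rho^*(\epsilon_0)\le e^{-2}$.

Put $\epsilon=\lambda/\sqrt n$. If $\epsilon\le\epsilon_0$, use (4). If $\epsilon_0<\epsilon\le1$, use (4) at $\epsilon_0$, absorbing the finitely many $n<\epsilon_0^{-2}$ in the constant. If $\epsilon>1$, the probability is zero.

Taking $p=1/2$ in (1) gives $\log\rho^*(\epsilon)\ge-2\epsilon^2-C\epsilon^4$ for $\epsilon\le1/4$. The reverse inequality now follows from (5). ∎

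The second application determines the order of $h_{k,m}$.

**Theorem 5.** *If $m>s_k$, then $cN^{km-1}\le h_{k,m}(N)\le CN^{km-1}$. For every $m\ge1$,*

$$h_{k,m}(mN)\ge\big(h_{k,1}(N)/2\big)^m.\tag{19}$$

*Proof.* The upper bound is Theorem 3.

For the lower bounds, take a set $S_0$ and a family $\mathcal V$ of its subsets cut off by half-spaces. After a reflection, at least half of them are cut off by lower half-spaces. Choose $m$ distinct points of the unit sphere. At each, use coordinates $(y,z)$ with $z$ along the outward normal, and place there the image of $S_0$ under $(y,z)\mapsto(\delta y,\delta^2z)$.

For small $\delta$, the images of the chosen lower half-spaces contain the centre of the sphere and the other $m-1$ copies. Subsets can therefore be selected independently in the $m$ copies, giving at least $(|\mathcal V|/2)^m$ traces. Taking $\mathcal V$ to consist of subsets of one size proves (19).

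If $S_0$ consists of $\lfloor N/m\rfloor$ points in general position, we can take $|\mathcal V|\ge cN^k$. Put any remaining points at the centre. There are then $cN^{km}$ traces and only $N+1$ possible sizes, which gives the lower bound. ∎

Thus the largest number of subsets of one size has order $N^3$ for wedges in the plane, $N^5$ for triangles, and $N^{11}$ for tetrahedra in space.

By (8), the bound $O(N^{km-1})$ fails for $m=1$, so in the plane the range $m\ge2$ in Theorem 5 is exact. For $k\ge3$ and $2\le m\le s_k$ we have not determined the exact order, either of the count or of the worst probability. By (19), the bound $O(N^{km-1})$ for such an $m$ would imply $h_{k,1}(N)=O(N^{k-1/m})$. For $k\ge4$ and $m<k$, this would improve the bound $O(N^{k-1/k})$ of [22].

## 6. Acknowledgements

Several ideas are borrowed. Lemma 2 applies the methods of Dey [8] and of Bárány, Füredi and Lovász [4] to levels of different subsets. Passing to a densest box, as in Lemma 3, is a standard device of extremal combinatorics. The monotonicity in Lemma 4 is a discrete form of an argument of Chernozhukov, Chetverikov and Kato [6]. Lemma 6 adapts Haussler's packing proof [10], much as Mustafa [15] does for shallow packings.

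The sum in (14) is Shtarkov's [19], and chaining was applied to it by Cesa-Bianchi and Lugosi [5]. The second use of Hölder's inequality in Lemma 7 plays the part of Talagrand's partition lemma [20].
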